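# MixUp as a Query Model for Learning Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels are needed to learn a halfspace when every query must be a MixUp of the data. A learner holds $n$ points in $\mathbb R^d$, knows one example of each class, and may request the label of any convex combination of two of the points. For all $n,d\ge 3$ and every relative margin $\gamma\le 1/2$, we prove that the deterministic query complexity of labelling all the points is
$$\Theta\Big(\min\big\{\,n,\ \ d\log(d/\gamma),\ \ d\log\big(n\log(1/\gamma)\big)\big\}\Big).$$
The last term depends on the margin exponentially more weakly than the classical bisection bound. The learner that attains it only moves examples towards the two known ones, and it needs no knowledge of $\gamma$. The lower bound holds even for mixtures of arbitrarily many points. In particular, a term $d\log\log(1/\gamma)$, which unrestricted queries avoid, is necessary for queries inside the convex hull of the data.

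## 1 Introduction

Active learning aims to label a large pool of examples while paying for few labels. Even for halfspaces, this can be impossible if only the pool may be queried: $n$ points on a circle require $\Omega(n)$ labels [7]. Positive results in that model rely on further structure in the halfspace or the data (see, e.g., [4, 21]). For arbitrary pools, research has turned to two kinds of stronger queries.

The first kind asks richer questions about the pool. Comparisons of distances to the boundary reduce the cost to $\tilde O(d\log(1/\gamma)\log n)$ at margin $\gamma$ [12]. Queries that search a subset for a given class give bounds that are also logarithmic in the inverse margin, and this dependence is necessary [5].

The second kind asks for the labels of synthesized points. With unrestricted synthesis, Hopkins, Kane, Lovett and Mahajan [11] label any pool with $O(d\log^2 d\,\log n)$ queries and constant error probability, with no margin assumption. Arbitrary points, however, may be meaningless to an annotator [14]. Kane, Lovett and Moran [13] ask which simple queries suffice. They show that signed combinations of two examples, called generalized comparisons, give $O(d^4\log d\,\log n)$ queries deterministically and $O(d^3\log d\,\log n)$ in expectation. Both methods query outside the convex hull of the data.

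MixUp [23] synthesizes a point by interpolating two examples, and such points are used in practice to query black-box teachers [22]. For halfspaces, bisection between oppositely labelled points is classical [3, 18]. It yields $O(d\log(d/\gamma))$ MixUp queries once both classes have been seen. We know of no better general bound for these queries. This leaves two questions.

1. Can interpolation alone label a pool with about $d\log n$ queries, and how does the cost depend on the margin?
2. Is anything gained by mixing more than two examples?

We answer both. For Question 1, we give a deterministic learner that uses $O(d\log n+d\log\log(1/\gamma))$ MixUp queries. This is $O(d\log n)$ even when the margin is as small as $2^{-\mathrm{poly}(n)}$. For Question 2, we prove matching lower bounds against learners that may query anywhere in the convex hull. Together these determine the deterministic complexity up to an absolute constant, simultaneously in $n$, $d$ and $\gamma$. They also show that without a margin, interpolation can require $\Omega(n)$ queries already in $\mathbb R^3$.

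The longer proofs are given in the Supplementary Materials.

## 2 MixUp as a Query Model

### 2.1 Halfspaces on a Pool with Two Seeds

A *pool* is a set $X\subset\mathbb R^d$ of $n$ points. Two of them, $x_+$ and $x_-$, are designated as *seeds*. A *target* is an affine function $f:\mathbb R^d\to\mathbb R$ that has no zero in $X$ and satisfies $f(x_+)>0>f(x_-)$. The *label* of $z\in\mathbb R^d$ is $+$ if $f(z)\ge0$ and $-$ otherwise. The learner knows the pool and the seeds, and must output the labels of all of $X$. If each class holds at least a fraction $p$ of the pool, random label queries find seeds at an expected cost of $O(1/p)$.

The *relative margin* of a target is
$$\gamma(f):=\frac{\min_{x\in X}|f(x)|}{\max_{x\in X}|f(x)|}.$$
This is the minimal ratio of [12]. It is affine invariant, and it is at least the Euclidean margin divided by the diameter of $X$.

Throughout, $\log$ is to base 2, $D:=d+1$, and $0<\gamma\le1/2$. All implied constants are absolute. We write
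$$\Phi(n,d,\gamma):=\min\big\{\,n,\ d\log(d/\gamma),\ d\log\big(n\log(1/\gamma)\big)\big\}.$$

### 2.2 MixUp Queries

A *MixUp query* requests the label of $\lambda x+(1-\lambda)x'$, where the learner chooses $x,x'\in X$ and $\lambda\in[0,1]$. The answer is one bit. The case $\lambda=1$ is an ordinary label query.

Let $Q^{\rm Mix}(n,d,\gamma)$ be the least $Q$ with the following property. For every pool of at most $n$ points in $\mathbb R^d$ and every choice of seeds, some deterministic learner makes at most $Q$ MixUp queries and is correct for all targets with $\gamma(f)\ge\gamma$.

The next lemma is immediate because $f$ is affine.

**Lemma 1.** *If $f(u)>0>f(v)$ and $\theta>0$, then $(u+\theta v)/(1+\theta)$ has label $+$ if and only if $f(u)/|f(v)|\ge\theta$.*

### 2.3 Directional Queries

A mixed point can be regarded as one example perturbed in the direction of another, as in the analysis of MixUp by Archambault et al. [1]. A *directional query* moves an example $x$ of known label towards the seed of the opposite class and asks whether it keeps its label. By Lemma 1, such a query tests whether $r_f(x)\ge\theta$, for any chosen $\theta>0$, where
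$$r_f(x):=\begin{cases}f(x)/|f(x_-)| & \text{if } f(x)>0,\\[2pt] f(x_+)/|f(x)| & \text{if } f(x)<0.\end{cases}$$
Positive scaling of $f$ changes no label or ratio. If we normalize $f(x_-)=-1$, then
$$f(x)=r_f(x)\ \text{ for positive }x,\qquad f(x)=-\,r_f(x_+)/r_f(x)\ \text{ for negative }x. \tag{1}$$

We will need these ratios only to a relative accuracy that is independent of the margin. Let $\beta:=1+1/(4D)$. The *code* $c_f(x)$ consists of the label of $x$ and the *index* $\lfloor\log_\beta r_f(x)\rfloor$. To *measure* $x$ is to determine its code.

A set $B\subseteq X$ with $|B|\le D$ *covers* $x$ under $f$ if there are real coefficients $a_b$ such that
$$x=\sum_{b\in B}a_b\,b,\qquad \sum_{b\in B}a_b=1,\qquad |a_bf(b)|\le|f(x)|\ \text{ for all }b\in B .$$

**Lemma 2.** *Suppose that $B$ covers $x\in X$ under $f$. Then every target $g$ with the same codes as $f$ on $B\cup\{x_+\}$ gives $x$ the same label as $f$.*

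**Lemma 3.** *Fix a target $f$ and a nonempty $U\subseteq X$. Draw $8D$ points independently and uniformly from $U$. With probability at least $1-4^{-D}$, some set of at most $D$ drawn points covers at least half of $U$ under $f$.*

Thus measuring $O(d)$ random points usually settles half of the remaining labels, however small the margin is.

The scheme of sampling, inferring and discarding is from [12], and measurement against a reference point is used in [11]. The proof of Lemma 3 combines maximum-volume bases [2] with the compression argument of [17] (see also [6]). The basis is chosen after dividing each example by its own unknown value $f(x)$, and this is what makes a fixed relative accuracy sufficient.

### 2.4 Learning from Directional Queries

Lemmas 2 and 3 already give a simple learner. It measures random unresolved points by doubling and bisection on the index, and it infers labels by linear programming. It never errs, and its expected number of queries is $O\big(d\log n\cdot\log(2d\log(1/\gamma))\big)$.

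To replace this product of logarithms by a sum, we use the fact that few code vectors $c_f=(c_f(x))_{x\in X}$ are possible. Let $\mathcal C$ be the countable set of code vectors of all targets.

**Lemma 4.** *There are positive weights $\pi$ on $\mathcal C$, of total mass at most one, with the following properties.*

*(a) If $\gamma(f)\ge\gamma$, then $\log(1/\pi(c_f))=O\big(d\log(nd\log(1/\gamma))\big)$.*

*(b) Suppose that $V\subseteq\mathcal C$ is known to contain $c_f$. Then any $x\in X$ can be measured with at most $3+\log(\pi(V)/\pi(V'))$ label and directional queries, where $V':=\{c\in V: c(x)=c_f(x)\}$.*

Part (b) is the search of Gilbert and Moore [10]. Its costs telescope over successive measurements, as in Fredman's sorting algorithm [9]. The same weights also remove the randomness. A round of $O(d)$ measurements can be chosen so that it either halves the set of unresolved points or divides the remaining weight by at least $4^D$, in the manner of the halving algorithm [16].

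**Theorem 1.** *There is a deterministic learner that uses only label and directional queries and labels the pool correctly for every target. It is not given $\gamma$, and it makes $O(\Phi(n,d,\gamma))$ queries whenever $\gamma(f)\ge\gamma$.*

For example, if the coordinates of the points and the coefficients of $f$ are $b$-bit integers, then $O(d\log(nb))$ queries suffice. The bisection bound is linear in $b$.

### 2.5 Hull Queries

A *hull query* requests the label of any point in the convex hull of $X$. Define $Q^{\rm Hull}$ in the same way as $Q^{\rm Mix}$, with hull queries allowed. Let $R^{\rm Hull}$ be the corresponding quantity for randomized learners that are correct with probability at least $2/3$ on each target of margin at least $\gamma$. Then
$$R^{\rm Hull}\le Q^{\rm Hull}\le Q^{\rm Mix}.$$
In the rest of this section, $n,d\ge3$. We begin with the usual counting bound.

**Lemma 5.** *We have $R^{\rm Hull}(n,d,\gamma)=\Omega(\min\{n,d\})$. If $n\ge d$, then also $R^{\rm Hull}(n,d,\gamma)=\Omega\big(d\log\min\{n/d,1/\gamma\}\big)$.*

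Counting cannot explain the doubly logarithmic term, since a pool has only $n^{O(d)}$ labellings at any margin. That term comes from the restriction to the hull.

**Theorem 2.** *If $\log(1/\gamma)\ge(2d)^{24}$, then*
$$R^{\rm Hull}(n,d,\gamma)=\Omega\big(\min\{n,\ d\log\log(1/\gamma)\}\big).$$

The hard pool consists of $\Theta(d)$ convex polygons of the kind used in [7]. Their vertices are positive, with at most one exception, and each polygon has its own hidden scale. A mixture of positive points is always positive. To rule out an exception in a polygon, the learner must therefore test its vertices one at a time or find its scale relative to the negative seed. The proof shows that mixing across polygons does not avoid this cost. Letting $\gamma\to0$ gives the $\Omega(n)$ bound in $\mathbb R^3$.

Counting also misses a factor $\log d$ when the pool is small or the margin is large. For deterministic learners that factor is necessary.

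**Theorem 3.** *We have $Q^{\rm Hull}(n,d,1/2)=\Omega(\min\{n,\ d\log d\})$.*

### 2.6 Relationship between MixUp Queries and Hull Queries

The three lower bounds together match Theorem 1.

**Theorem 4.** *For all $n,d\ge3$ and $0<\gamma\le1/2$, both $Q^{\rm Mix}(n,d,\gamma)$ and $Q^{\rm Hull}(n,d,\gamma)$ are $\Theta(\Phi(n,d,\gamma))$. If $n\ge d^2$ and $\gamma\le1/d$, then $R^{\rm Hull}(n,d,\gamma)=\Theta(\Phi(n,d,\gamma))$ as well.*

This answers both questions of the introduction. In the worst case, the segments that join the examples to the two seeds are as useful as the whole convex hull, up to a constant factor.

## 3 Concluding Remarks

We have determined the deterministic query complexity of labelling a pool by a halfspace when queries must interpolate the data. Pairwise mixing is optimal, and a small margin adds only $O(d\log\log(1/\gamma))$ to the cost $O(d\log n)$. Two questions remain. The optimal learner works with exponentially many code vectors, and we do not know whether its bound can be attained in polynomial time. Our bounds for learners that may err are also not always tight when $n<d^2$ or $\gamma>1/d$.

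## Supplementary Materials

### Proof of Lemma 2:

Normalize $f(x_-)=g(x_-)=-1$. At a point where the codes agree, $r_g/r_f$ lies in $[\beta^{-1},\beta]$. By (1), $g(b)/f(b)\in[\beta^{-2},\beta^2]$ for every $b\in B$. Hence
$$|g(x)-f(x)|\le\sum_{b\in B}|a_b|\,|g(b)-f(b)|\le(\beta^2-1)\sum_{b\in B}|a_bf(b)|\le D(\beta^2-1)\,|f(x)|.$$
Since $D(\beta^2-1)=\frac12+\frac1{16D}<1$, the labels agree. $\square$

### Proof of Lemma 3:

We use the following fact. From a finite family of vectors, choose a basis of its span with the largest absolute determinant. By Cramer's rule, every member of the family has coefficients in $[-1,1]$ in this basis.

Let $x_1,\dots,x_{8D}$ be the sample. Apply the fact to the vectors $(x_i,1)/f(x_i)\in\mathbb R^D$, and let $B$ be the set of sample points that give the basis. For each $i$ there are $\xi_b\in[-1,1]$ with
$$(x_i,1)=\sum_{b\in B}\xi_b\frac{f(x_i)}{f(b)}\,(b,1).$$
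So $B$ covers the whole sample. Adding points with coefficient zero, we obtain a set $I$ of exactly $D$ indices whose points cover the whole sample.

Now fix a set $I$ of $D$ indices and condition on its points. If they cover less than half of $U$, they cover the other $7D$ draws with probability at most $2^{-7D}$. The failure probability is therefore at most
$$\binom{8D}{D}2^{-7D}\le(e/16)^D\le4^{-D}.\qquad\square$$

### Proof of Lemma 4:

(a) The *level* of a code vector is the least integer $j\ge1$ such that all its indices lie in $[-2^j,2^j]$. A code vector of level $j$ is determined by which of the quantities
$$f(x),\qquad f(x)+\beta^kf(x_-),\qquad f(x_+)+\beta^kf(x)\qquad(x\in X,\ |k|\le2^j)$$
are nonnegative. These are $H\le n(2^{j+2}+3)$ linear forms in the $D$ coefficients of $f$. Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$. By Sauer's lemma [20], there are at most $(H+1)^D\le(n2^{j+3})^D$ code vectors of level $j$.

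Give each of them the weight $2^{-j}(n2^{j+3})^{-D}$. The total mass is at most one.

If $\gamma(f)\ge\gamma$, all ratios $r_f(x)$ lie in $[\gamma,1/\gamma]$. Since $\ln\beta\ge1/(8D)$, all indices have absolute value at most $9D\log(1/\gamma)$. So $c_f$ has level $j\le\log(18D\log(1/\gamma))$. Substituting this in $\log(1/\pi(c_f))=j+D(\log n+j+3)$ proves (a).

(b) Query the label of $x$. Among the members of $V$ with this label at $x$, let $p_k$ be the fraction of the weight having index $k$ at $x$. For each $k$ with $p_k>0$, set
$$\mu_k:=\sum_{i<k}p_i+p_k/2\in(0,1).$$
Let $k^*$ be the true index. The numbers $\mu_k$ increase with $k$. So for any $\tau\in(0,1)$, the question whether $\mu_{k^*}\ge\tau$ either has a known answer or is equivalent to $k^*\ge k$ for some integer $k$. One directional query with $\theta=\beta^k$ answers it.

Bisect $[0,1)$ in this way until the interval contains only one $\mu_k$. Every other $\mu_k$ is farther than $p_{k^*}/2$ from $\mu_{k^*}$, so at most $\log(1/p_{k^*})+2$ steps are needed. Finally, $p_{k^*}\ge\pi(V')/\pi(V)$. $\square$

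### Proof of Theorem 1:

We describe three learners. Each is correct whenever it stops, and none uses $\gamma$. We interleave their queries and stop when one of them does. The first queries all $n$ labels.

*The second learner.* This is the bisection method. Choose $B\subseteq X$ so that the vectors $(b,1)$ form a maximum-volume basis among the vectors $(x,1)$, $x\in X$. Every $x\in X$ is then an affine combination of $B$ with coefficients in $[-1,1]$, and $|B|\le D$.

Query the labels of $B$. For $b\in B\cup\{x_+\}$, consider the segment from $b$ to the opposite seed. The label changes where the positive endpoint has weight $\lambda_f(b)=1/(1+r_f(b))$. In each stage, perform one bisection step on each of these segments. Stop when all targets consistent with the answers agree on $X$.

Suppose that $\gamma(f)\ge\gamma$, so that $\lambda_f(b)\in[\gamma/2,1-\gamma/2]$. After $\lceil\log(32D/\gamma^2)\rceil$ stages, every consistent target $g$ has $|\lambda_g(b)-\lambda_f(b)|\le\gamma^2/(32D)$. On $[\gamma/4,1-\gamma/4]$, the function $\ln(1/\lambda-1)$ has derivative of magnitude at most $8/\gamma$. Hence $|\ln r_g(b)-\ln r_f(b)|\le\gamma/(4D)$.

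After normalization, (1) gives $|\ln(g(b)/f(b))|\le\gamma/(2D)$, and so $|g(b)-f(b)|<(\gamma/D)|f(b)|$. For every $x\in X$ it follows that
$$|g(x)-f(x)|<\gamma\max_{X}|f|\le|f(x)|.$$
The learner therefore stops after $O(d\log(d/\gamma))$ queries.

*The third learner.* Maintain the set $V\subseteq\mathcal C$ of code vectors that agree with all measurements so far. It always contains $c_f$. Let $U$ be the set of points on whose label two members of $V$ disagree. All measurements use Lemma 4(b). Measure $x_+$, and then repeat the following round until $U$ is empty.

For each $c\in V$, fix a target $f_c$ with code vector $c$. Call a sequence $S\in U^{8D}$ *good for $c$* if some set of at most $D$ of its points covers at least half of $U$ under $f_c$. By Lemma 3 and averaging, there is an $S$ such that the members of $V$ for which it is not good have total weight at most $4^{-D}\pi(V)$. Choose such an $S$ and measure its points.

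Suppose that $S$ is good for some $c$ that survives the round. Every survivor agrees with $c$ on $S\cup\{x_+\}$. By Lemma 2, the survivors agree on the labels of at least half of $U$, so $|U|$ is at least halved. If $S$ is good for no survivor, then $\pi(V)$ falls by a factor of at least $4^D$.

Put $L:=\log(1/\pi(c_f))$. The set $U$ never grows, and $2^{-L}\le\pi(V)\le1$ throughout. So there are at most $\log n+1+L/(2D)$ rounds. The logarithmic terms in Lemma 4(b) telescope to at most $L$. The number of queries is thus at most
$$L+3+24D\Big(\log n+1+\frac L{2D}\Big)=O\big(d\log(nd\log(1/\gamma))\big).$$
For $n\ge d$ this is $O(d\log(n\log(1/\gamma)))$. For $n<d$ we have $\Phi=n$, and the first learner suffices. $\square$

### Proof of Lemma 5:

Let $k:=\min\{\lfloor(d-1)/2\rfloor,\,n-2\}$ and $m:=\min\{\lfloor(n-2)/k\rfloor,\,\lfloor1/(2\gamma)\rfloor\}$. Both are at least one.

Take $2k+2$ affinely independent points. Two are the seeds, and the others, in pairs, span $k$ lines. On each line choose an affine coordinate $u$ and place pool points at $u=1,\dots,m$. By affine independence, any values at the seeds and any affine functions on the lines extend to an affine function on $\mathbb R^d$.

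Set $f(x_\pm)=\pm1$, and set $f=2(u-j_i)-1$ on line $i$, where $j_i\in\{0,\dots,m\}$. These targets have margin at least $1/(2m)\ge\gamma$ and give $(m+1)^k$ distinct labellings.

For fixed random bits, a learner with $Q$ queries has at most $2^Q$ outputs. Averaging over the targets gives $2^Q\ge\frac23(m+1)^k$, so $Q=\Omega(k\log(m+1))$. Here $k=\Omega(\min\{n,d\})$ and $m+1\ge2$. If $n\ge d$, then also $m+1\ge\frac12\min\{n/d,1/\gamma\}$. Both claims follow. $\square$

### Proof of Theorem 2:

*The pool.* Set
$$k:=\min\{\lfloor d/3\rfloor,\,n-2\},\qquad K:=\big\lfloor\sqrt{\log(1/\gamma)}\big\rfloor,\qquad m:=\min\{\lfloor(n-2)/k\rfloor,\,\lfloor\log K\rfloor\}.$$
Then $K\ge(2d)^{12}$ and $km=\Omega(\min\{n,d\log\log(1/\gamma)\})$. We show that more than $km/32$ queries are needed.

Take $3k+1$ affinely independent points. One is $x_-$. The others, in triples, span planes $P_1,\dots,P_k$, on which we fix affine coordinates. In each plane place the pool points $(u,u^2)$ for $u=1,\dots,m$. In $P_1$ also place $x_+=(0,0)$. The pool has $km+2\le n$ points.

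Let $\eta:=1/(8m^2)$. For $v\in\{1,\dots,m\}$, let $\varphi_v$ be the affine function on $\mathbb R^2$ with
$$\varphi_v(u,u^2)=\frac{(u-v)^2-1/8}{m^2}\qquad\text{for all real }u.$$
For integers $0\le u\le m$, this equals $-\eta$ if $u=v$ and lies in $[7\eta,1]$ otherwise. Let $Z$ be the convex hull of these $m+1$ points. Checking its vertices shows that, on $Z$,
$$-\tfrac12\le\varphi_v\le1\qquad\text{and}\qquad\varphi_v+\varphi_{v'}\ge2\eta\quad(v\ne v'). \tag{2}$$
In particular, each $z\in Z$ has $\varphi_v(z)<\eta$ for at most one $v$.

*The targets.* Let $\Lambda:=2k/\eta$. For $\sigma\in\{1,\dots,K\}^k$, let $f_\sigma$ equal $-1$ at $x_-$ and the constant $\Lambda^{\sigma_i}$ on each $P_i$. Let $f_{\sigma,i,v}$ be the same, except that it equals $\Lambda^{\sigma_i}\varphi_v$ on $P_i$. These two targets label the pool differently.

On the pool, all these targets have absolute values in $[1,\Lambda^K]$. Since $\log\Lambda=\log(16km^2)\le K$, their margins are at least $2^{-K^2}\ge\gamma$.

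*One query.* Fix a deterministic learner with at most $Q\le km/32$ queries. For each of its queries fix a representation
$$z=\alpha_0x_-+\sum_{i=1}^k\alpha_iz_i$$
as a convex combination, where $z_i$ lies in the copy of $Z$ in $P_i$. Given $\sigma$, put $a_i:=\alpha_i\Lambda^{\sigma_i}$. Then
$$F:=f_\sigma(z)=\sum_{i=1}^ka_i-\alpha_0,\qquad f_{\sigma,i,v}(z)=F-a_i\big(1-\varphi_v(z_i)\big).$$
List the planes with $\alpha_i>0$ as $i_1,i_2,\dots$ in decreasing order of $a_i$, breaking ties by index. Define
$$\rho_l:=\alpha_0-\sum_{j<l}a_{i_j}=\sum_{j\ge l}a_{i_j}-F .$$
We say that the query *exposes* plane $i_r$ if
$$\eta\,a_{i_l}\le\rho_l\le k\,a_{i_l}\qquad\text{for all }l\le r. \tag{3}$$

We claim that, among the pairs $(i,v)$ whose plane $i$ is not exposed by the query, at most one changes the answer when $f_\sigma$ is replaced by $f_{\sigma,i,v}$.

Suppose that $(i,v)$ changes the answer. Since $\varphi_v\le1$, we have $0\le F<a_i(1-\varphi_v(z_i))$. Thus $\alpha_i>0$ and $i=i_r$ for some $r$. As $F\ge0$, all the upper bounds in (3) hold. For $l<r$, (2) gives
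$$\rho_l\ge a_{i_l}+a_i-F>a_{i_l}+a_i\varphi_v(z_i)\ge a_{i_l}/2 .$$
So $i_1,\dots,i_{r-1}$ are exposed. Moreover, $\rho_r\ge a_i-F>a_i\varphi_v(z_i)$. If $i$ is not exposed, it is therefore the first unexposed plane in the list, and $\varphi_v(z_i)<\eta$. The first property determines $i$, and the second then determines $v$. This proves the claim.

*Few planes are exposed.* Let $h:=\lceil k/8\rceil$. We count the vectors $\sigma$ for which the run on $f_\sigma$ exposes at least $h$ planes. Order the exposed planes by the query that first exposes them, and within one query by its list. Record:

- the answers of the run;
- for each of the first $h$ exposed planes, its index $i$, the number of the query that first exposes it, and its position $l$ in that query's list;
- the coordinates of $\sigma$ for the other $k-h$ planes.

This record determines $\sigma$. The answers determine all the queries. Suppose that the coordinates of the earlier exposed planes have been recovered, and consider the next plane $i$, at position $l$ in the list of its query. Its $l-1$ predecessors in that list are exposed by the same query, so they have been recovered. They are the first $l-1$ of the recovered planes in the order of that query, so we can identify them and compute $\rho_l$. By (3),
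$$\alpha_i\Lambda^{\sigma_i}\in[\rho_l/k,\ \rho_l/\eta].$$
Since $\Lambda>k/\eta$, this determines $\sigma_i$.

There are at most $2^Q(k^2Q)^hK^{k-h}$ records. We have $Q\le(h/4)\log K$ and $k^2Q\le k^3(\log K)/32\le\sqrt K$. For uniformly random $\sigma$, the run therefore exposes at least $h$ planes with probability at most
$$2^Q(k^2Q/K)^h\le K^{-h/4}\le1/8 .$$

*Conclusion.* Draw $\sigma$, $i$ and $v$ uniformly and independently. The runs on $f_\sigma$ and $f_{\sigma,i,v}$ can differ only if some query of the first run changes its answer. By the claim, either plane $i$ is exposed during that run, or $(i,v)$ is one of at most $Q$ pairs determined by $\sigma$. The probability of this is at most
$$\frac18+\frac{h-1}k+\frac Q{km}\le\frac18+\frac18+\frac1{32}<\frac13 .$$
By averaging over its random bits, the same bound holds for a randomized learner. But a successful learner outputs the labelling of $f_\sigma$ with probability at least $2/3$ on $f_\sigma$ and at most $1/3$ on $f_{\sigma,i,v}$. This is a contradiction. $\square$

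### Proof of Theorem 3:

Let $p:=d-1$ and $N:=\min\{n-2,\lfloor(p\log p)/50\rfloor\}$. If $d$ is bounded or $n-2<p$, the claim follows from Lemma 5. We may thus assume that $p$ is sufficiently large and $N\ge p$. Set
$$\kappa:=2^{-16},\qquad Q:=\lfloor\kappa N\rfloor,\qquad s:=\lceil\sqrt p\,\rceil,\qquad \nu:=p^{-1/20},\qquad\delta:=p^{-1/10}.$$
We show that $Q$ queries do not suffice.

*The pool.* Let $Y$ be a $p\times N$ matrix with independent $\mathcal N(0,1/p)$ entries and columns $y_1,\dots,y_N$. With probability tending to one as $p\to\infty$, it has three properties.

1. $|\langle y_j,y_l\rangle-\mathbf 1_{j=l}|\le1/64$ for all $j,l$.
2. $\|Y\|_{\rm op}\le3\sqrt{N/p}$.
3. For every $M\in\mathbb Z^{Q\times N}$ whose columns have $\ell_1$ norm at most $s$, we have $\|Y\Pi_M\|_F^2\le4\kappa N$. Here $\Pi_M$ is the orthogonal projection onto the row space of $M$.

Property 1 follows from chi-square concentration [15] for $\|y_j\|^2$ and $\|y_j\pm y_l\|^2$. Each of these $O(N^2)$ quantities deviates from its mean by a fixed constant with probability $e^{-\Omega(p)}$.

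Property 2 holds because a standard Gaussian $p\times N$ matrix has norm above $\sqrt p+\sqrt N+t$ with probability at most $e^{-t^2/2}$ [8]. Take $t=\sqrt N$.

For property 3, fix $M$. The variable $p\|Y\Pi_M\|_F^2$ is chi-square with at most $\kappa pN$ degrees of freedom. Since $\mathbb E\,e^{\chi_q^2/4}=2^{q/2}$, it exceeds $4\kappa pN$ with probability at most $e^{-\kappa pN/2}$. There are at most $(2Q+1)^{sN}=e^{o(pN)}$ matrices $M$, so a union bound applies.

Fix such a $Y$. In $\mathbb R^p\times\mathbb R$, let the pool consist of the points $(y_j,0)$ and the seeds $x_+=(0,0)$ and $x_-=(0,1)$. For $w\in\mathbb R^p$ put
$$f_w(y,t):=1+\langle w,y\rangle-2t .$$
Every query asks whether $\langle a,w\rangle+b\ge0$, for some $a\in\mathbb R^p$ and $b\in\mathbb R$.

Suppose that a deterministic learner succeeds with $Q$ queries at margin $1/2$. Truncate it after $Q$ queries, so that its run is defined for every $w$.

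*A run with slack.* Draw $w\sim\mathcal N(0,\nu^2I_p)$ and follow the run on $f_w$. Maintain a subspace $T$, initially zero. At a query $(a,b)$, let $a'$ be the projection of $a$ onto $T^\perp$. If $a'\ne0$ and
$$|\langle a,w\rangle+b|\le\delta\|a'\|, \tag{4}$$
then mark the query and enlarge $T$ to contain $a$.

Fix a path of the learner and a choice of its first $h:=\lceil\kappa p\rceil$ marked queries. There are at most $4^Q$ such choices. The corresponding vectors $a'$ are then fixed and orthogonal. Condition on the components of $w$ along the earlier ones. The next quantity $\langle a,w\rangle+b$ is Gaussian with standard deviation $\nu\|a'\|$, so (4) has conditional probability at most $\delta/\nu$. Hence the probability of at least $h$ marks is at most
$$4^Q(\delta/\nu)^h\le p^{\kappa p/25-\kappa p/20}=o(1).$$
Also, $\max_j|\langle w,y_j\rangle|\le1/8$ with probability $1-o(1)$, because $\nu\sqrt{\log N}\to0$.

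Fix a $w$ that satisfies this bound and whose final subspace has $\dim T\le\kappa p$. Then $\gamma(f_w)\ge1/2$, and $f_w$ labels every $(y_j,0)$ positive.

Let $P$ be the projection onto the final $T^\perp$. Every query $(a_\tau,b_\tau)$ of the run with $Pa_\tau\ne0$ is unmarked. Since $T$ only grows, it satisfies $|\langle a_\tau,w\rangle+b_\tau|>\delta\|Pa_\tau\|$. For these queries let $e_\tau:=Pa_\tau/\|Pa_\tau\|$, and define
$$C:=\{u\in T^\perp:\ |\langle e_\tau,u\rangle|\le\delta\ \text{ for all }\tau\}.$$
This set is closed, convex and symmetric. For every $u\in C$, the functions $f_{w+u}$ and $f_w$ produce the same run.

*Each $2y_j$ is far from $C$.* Suppose that $\operatorname{dist}(2y_j,C)\le1/8$. By symmetry, some $u\in C$ has $\|u+2y_j\|\le1/8$. For every $l$, property 1 gives
$$\big|f_{w+u}(y_l,0)-(1-2\cdot\mathbf 1_{l=j})\big|\le\frac18+\frac2{64}+\frac{\|y_l\|}8<\frac13 .$$
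So $f_{w+u}$ is a target of margin at least $1/2$ that labels $(y_j,0)$ negative. It has the same run as $f_w$, contradicting correctness. Therefore $\operatorname{dist}(2y_j,C)>1/8$ for every $j$.

*The contradiction.* By separation, there are unit vectors $z_j$ with
$$2\langle z_j,y_j\rangle\ge\frac18+\sup_{u\in C}\langle z_j,u\rangle .$$
The supremum is nonnegative. Hence $\langle z_j,y_j\rangle\ge1/16$, and the supremum is at most $2\|y_j\|\le3$. By linear programming duality, it equals
$$\delta\,\min\Big\{\|\xi\|_1:\ Pz_j=\sum_\tau\xi_\tau e_\tau\Big\}.$$
Thus $Pz_j$ lies in the convex hull of $0$ and the vectors $\pm(3/\delta)e_\tau$.

We apply Maurey's sampling argument [19]. Average $s$ independent draws from a distribution on these vectors with mean $Pz_j$. The mean squared error is at most $9/(\delta^2s)=o(1)$. So there are integers $M_{\tau j}$, with $\sum_\tau|M_{\tau j}|\le s$, such that
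$$z_j':=\frac3{\delta s}\sum_\tau M_{\tau j}e_\tau\qquad\text{satisfies}\qquad\|z'_j-Pz_j\|\le\frac1{64}.$$
In particular $\|z'_j\|\le2$, and
$$\frac1{16}\le\langle z_j,y_j\rangle\le\|(I-P)y_j\|+\frac1{32}+\langle z'_j,y_j\rangle. \tag{5}$$

By property 2,
$$\sum_j\|(I-P)y_j\|\le\sqrt N\,\sqrt{\dim T}\,\|Y\|_{\rm op}\le3\sqrt\kappa\,N .$$
Pad $M$ with zero rows to size $Q\times N$, and let $Z'$ be the matrix with columns $z'_j$. Its rows lie in the row space of $M$, so $Z'=Z'\Pi_M$. By property 3,
$$\sum_j\langle z'_j,y_j\rangle=\langle Z',Y\Pi_M\rangle_F\le2\sqrt N\cdot2\sqrt{\kappa N}=4\sqrt\kappa\,N .$$
Summing (5) over $j$ gives $1/32\le7\sqrt\kappa=7/256$, which is false. Hence more than $\kappa N=\Omega(\min\{n,d\log d\})$ queries are needed. $\square$

### Proof of Theorem 4:

The upper bounds follow from Theorem 1. If $n<d$, then $\Phi=n$ and Lemma 5 gives the lower bound. Suppose that $n\ge d$, and put
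$$A_1:=d\log d,\qquad A_2:=d\log\min\{n/d,1/\gamma\},\qquad A_3:=d\log\log(1/\gamma).$$
These are nonnegative, and $A_1+A_2=d\log\min\{n,d/\gamma\}$. Therefore
$$\Phi\le\min\{n,A_1+A_2+A_3\}\le\min\{n,A_1\}+A_2+\min\{n,A_3\}.$$

Since $\gamma\le1/2$, Theorem 3 bounds the first term by $O(Q^{\rm Hull})$. Lemma 5 bounds the second by $O(R^{\rm Hull})$. If $\log(1/\gamma)\ge(2d)^{24}$, Theorem 2 bounds the third by $O(R^{\rm Hull})$. Otherwise $A_3=O(A_1)$, and the third term is at most a constant times the first. This proves $\Phi=O(Q^{\rm Hull})$.

If $n\ge d^2$ and $\gamma\le1/d$, then $A_1\le A_2$. Theorem 3 is then not needed, and the same argument gives $\Phi=O(R^{\rm Hull})$. $\square$
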